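# Maximum k-Splittable s,t-Flows in Planar Graphs and Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum $k$-splittable $s,t$-flow problem (MkSF) asks how much flow can be sent from $s$ to $t$ along at most $k$ paths. On graphs of bounded treewidth, Koch, Skutella, and Spenke solved it exactly for constant $k$ and gave an approximation scheme for arbitrary $k$. We ask how far beyond bounded treewidth these results extend. Let $\rho_k=k/(k+\lfloor k/2\rfloor)$, which is $2/3$ for even $k$.

(i) For every constant $k\ge2$, it is NP-hard to achieve a ratio better than $\rho_k$ on undirected planar graphs.

(ii) If $k$ is part of the input, it is NP-hard to achieve ratio $2/3+\epsilon$ on planar acyclic digraphs, for every $\epsilon>0$.

(iii) For constant $k\ge2$, MkSF is polynomially solvable on digraphs of bounded directed treewidth. On every butterfly-minor-closed class of unbounded directed treewidth, it is NP-hard to beat $\rho_k$.

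The hardness results use only capacities 1 and 2, and for these capacities all the ratios are tight. Assuming P $\ne$ NP, it follows that MkSF has an approximation scheme on a minor-closed class if and only if the class has bounded treewidth. This remains true for acyclic orientations.

## 1 Introduction

In transport and communication networks, each route that carries flow needs a vehicle or a connection of its own. This leads to flow problems with a limit on the number of paths. Such problems are hard in general, but become tractable when the treewidth is bounded.

For many optimization problems, algorithms for bounded treewidth are a first step towards an approximation scheme on planar graphs [2]. Planarity also helps with routing: a constant number of node-disjoint paths can be found efficiently in planar digraphs [17]. We therefore ask whether flows on few paths are tractable on any larger minor-closed class, and whether edge directions change the answer.

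**Problem Description.** A *network* is a directed or undirected graph $G=(V,E)$ with nonnegative rational capacities $u_e$, a source $s$, and a sink $t$ reachable from $s$. A *$k$-splittable flow* consists of $s,t$-paths $P_1,\dots,P_k$, not necessarily distinct, and values $f_1,\dots,f_k\ge0$ such that
$$\sum_{i:\,e\in P_i}f_i\le u_e\qquad\text{for all }e\in E.$$
The values form the *packing* and the paths form the *routing*. MkSF asks to maximize $\sum_i f_i$, and $\mathrm{OPT}_k$ denotes the maximum.

In a *$\{1,2\}$-network*, every edge is *thin* (capacity 1) or *thick* (capacity 2). A path is thick if all its edges are. Throughout, $\rho_k=k/(k+\lfloor k/2\rfloor)$. This equals $2/3$ for even $k$ and $2k/(3k-1)$ for odd $k$.

**Results from the Literature.** Baier, Köhler, and Skutella [1] introduce MkSF and obtain a $1/2$-approximation using paths of equal value. For $k=2$ they achieve $2/3$ and show that this is best possible in general digraphs unless P = NP. Koch and Spenke [12] extend NP-hardness to undirected graphs and prove an inapproximability bound of $5/6$ for constant $k$. For digraphs, Bang-Jensen, Bessy, and Picasarri-Arrieta [3] obtain the bound $9/11$ for every $k\ge2$. They also study flows on a constant number of paths in acyclic networks.

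Our starting point is the work of Koch, Skutella, and Spenke [11], who choose the packing before the routing. For constant $k$ and any network, they compute in polynomial time $O(|E|^k)$ candidate packings, one of which belongs to an optimal solution [11, Lemma 1]. If the underlying undirected graph has bounded treewidth, they obtain a polynomial algorithm for constant $k$ and a polynomial time approximation scheme (PTAS) for arbitrary $k$ [11, Theorem 1].

The closest planar results known to us concern edge-disjoint paths. In the Min-Min problem, one seeks two disjoint $s,t$-paths such that the shorter one is as short as possible. Guo and Shen prove that the edge-disjoint version is inapproximable in planar digraphs [7]. This is closely related to M2SF in planar digraphs, and we do not claim that case as new. They also prove NP-hardness in general undirected graphs, and solve the node-disjoint version in planar graphs [8]. Naves [14] shows that integral two-commodity flow with unbounded demands is NP-hard in planar graphs with all terminals on one face.

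**Our Contribution.** Assuming P $\ne$ NP, we show that the two algorithmic results of [11] extend to no further minor-closed class. The obstacle is the routing stage alone: in the yes-instances of our reductions, an optimal packing $(2,\dots,2,1,\dots,1)$ is known in advance.

Section 2 treats packings in $\{1,2\}$-networks. We give a $\rho_k$-approximation for these networks. We then reduce the matching lower bounds to the construction of a *barrier*, a planar network in which one thick path has to cross many other paths.

Section 3 constructs undirected barriers. They show that beating $\rho_k$ is NP-hard on undirected planar graphs for every constant $k\ge2$. Since $\rho_k\le3/4$, this also improves the bounds $5/6$ and $9/11$ for unrestricted graphs.

Section 4 treats planar acyclic digraphs. Here every constant $k$ is polynomially solvable. Nevertheless, ratio $2/3+\epsilon$ is NP-hard once $k$ is part of the input. The gap comes from a potential argument combined with hashing, and the PCP theorem is not needed.

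Section 5 gives a positive result. For constant $k$, the exact algorithm extends to bounded directed treewidth. Among butterfly-minor-closed classes it extends no further, unless P = NP.

For $k=2$, the threshold $2/3$ is tight for arbitrary capacities by [1]. For larger $k$, we claim tightness only for capacities 1 and 2.

## 2 The Packing Stage for Two Capacities

We begin with the algorithm that our lower bounds will match.

**Lemma 1.** *MkSF has a polynomial time $\rho_k$-approximation on $\{1,2\}$-networks, even if $k$ is part of the input.*

*Proof.* If the maximum flow value is at most $k$, an integral maximum flow decomposes into at most $k$ unit paths and is optimal. Otherwise we can route $k$ unit paths.

Let $b$ be the smaller of $k$ and the maximum number of edge-disjoint thick $s,t$-paths. We can also route $b$ paths of value 2, and we output the better of the two flows.

In any solution, the paths of value greater than 1 are thick and pairwise edge-disjoint. Hence $\mathrm{OPT}_k\le k+b$. If $b\le\lfloor k/2\rfloor$, the first flow has ratio at least $\rho_k$. Otherwise $2b\ge k+1$, and the second flow has ratio at least
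$$\frac{2b}{k+b}\ge\frac{2k+2}{3k+1}\ge\frac{2k}{3k-1}\ge\rho_k.\qquad\square$$

The next lemma bounds all packings, including fractional ones, in terms of a condition on single thick paths.

**Lemma 2.** *Let $r\ge1$, $\tau\ge0$, and $k\ge2r$. Suppose that for every thick $s,t$-path $P$ in a $\{1,2\}$-network there is a set $F$ of at most $r-1+\tau$ edges such that every $s,t$-path uses an edge of $E(P)\cup F$. Then $\mathrm{OPT}_k\le k+2\tau$.*

*Proof.* Consider a solution with largest value $f_1$. If $f_1\le1$, we are done. Otherwise $f_1=1+\eta$ with $0<\eta\le1$, and $P_1$ is thick. Let $F$ be the set belonging to $P_1$.

Any other path that shares an edge with $P_1$ has value at most $1-\eta$. Assign each remaining path to an edge of $F$ that it uses. If $j$ paths are assigned to one edge, their total value is at most $j(1-\eta)+2\eta$. For $j\le1$ this follows from the maximality of $f_1$. For $j\ge2$ it holds because the bound is at least 2. The flow value is therefore at most
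$$(1+\eta)+(k-1)(1-\eta)+2\eta|F|\le k(1-\eta)+2\eta(r+\tau)\le k+2\tau.\qquad\square$$

A *barrier of width $q$* is a graph with thin and thick edges, drawn without crossings in a rectangle. It has the following terminals, each of degree one.

- Nodes $a_1,\dots,a_q$ lie on the left side and $b_1,\dots,b_q$ on the right side, both numbered from bottom to top. Their edges are thin.
- A *south pole* lies on the bottom side and a *north pole* on the top side. Their edges are thick.

In a directed barrier, the $a_j$ and the south pole are sources, and the other terminals are sinks.

A *fence* is a thick path from the south pole to the north pole. A *crossing* is a path from some $a_j$ to some $b_{j'}$. The barrier is *passable* if it contains a fence and an $a_j,b_j$-path for each $j$, all pairwise edge-disjoint. It is *$\tau$-tight* if deleting the edges of any fence leaves at most $\tau$ edge-disjoint crossings.

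**Lemma 3.** *Let $B$ be a barrier of width $q$, let $1\le r\le q$, and put $k=q+r$. One can construct in polynomial time a planar $\{1,2\}$-network with $s$ and $t$ on the outer face such that*

*(i) the network is acyclic if $B$ is directed and acyclic,*

*(ii) $\mathrm{OPT}_k\ge k+r$ if $B$ is passable, and*

*(iii) $\mathrm{OPT}_k\le k+2\tau$ if $B$ is $\tau$-tight.*

*Proof.* Place copies $B_1,\dots,B_r$ side by side, and identify $b_j$ of each copy with $a_j$ of the next. Identify all south poles and the left terminals of $B_1$ to form $s$. Identify all north poles and the right terminals of $B_r$ to form $t$. Each of these two groups is consecutive on the outer boundary, so the network is planar with $s$ and $t$ on the outer face. Property (i) is clear.

If $B$ is passable, send two units along each of the $r$ fences and one unit along each of the $q$ concatenated crossings. This proves (ii).

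For (iii), let $P$ be a thick $s,t$-path. It is a fence of some copy $B_i$. By Menger's theorem, some set of at most $\tau$ edges meets all crossings of $B_i-E(P)$. Form $F$ by adding to this set the north pole edges of $B_1,\dots,B_{i-1}$ and the south pole edges of $B_{i+1},\dots,B_r$.

An $s,t$-path avoiding $E(P)\cup F$ would start at a left terminal of $B_1$ or at a south pole to the left of $B_i$. It would end at a right terminal of $B_r$ or at a north pole to the right of $B_i$. It would thus contain a crossing of $B_i$, which is impossible. Now apply Lemma 2. $\square$

## 3 The Routing Stage in Undirected Planar Graphs

In this section we prove the following result. Parallel edges in our constructions can be removed by subdivision.

**Theorem 1.** *For every constant $k\ge2$, it is NP-hard to distinguish $\mathrm{OPT}_k\ge k+\lfloor k/2\rfloor$ from $\mathrm{OPT}_k\le k$ in undirected planar $\{1,2\}$-networks with $s$ and $t$ on the outer face.*

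### 3.1 Preliminaries on Plane Graphs

We reduce from satisfiability of formulas that have at most three literals per clause and a planar variable–clause incidence graph [13]. We may assume that each variable occurs at most three times. Otherwise, give each occurrence its own copy of the variable, and join the copies by a cycle of implications following their order in the embedding.

Twice we will need to thread a curve through prescribed nodes. Related arguments for planar formulas appear in [13, 15]. A *stub* at a node $v$ is a short curve that starts at $v$ and otherwise avoids the graph and all other stubs.

**Lemma 4.** *Suppose that some nodes of a plane graph are marked, and each marked node has two stubs. There is a simple closed curve that passes through every marked node along initial parts of its two stubs, contains no other node, and crosses every edge $O(1)$ times. The resulting embedding can be computed in polynomial time.*

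*Proof.* Temporarily add edges to make the graph connected, and choose a spanning tree. The boundary of a narrow neighborhood of the tree is a simple closed curve. It crosses every edge at most twice and passes close to every node.

For each marked node $v$, pull the curve in until it touches $v$. Near $v$ it now consists of two radial segments. Inside a small disc around $v$, bend these into disjoint spirals that end along the two stubs. Each spiral needs fewer than two full turns, so each incident edge receives $O(1)$ further crossings. $\square$

### 3.2 The Reduction

We first construct a planar instance of the path problem with forbidden pairs of [6]. A *link* in a plane graph is a curve that joins interior points of two distinct edges and otherwise avoids the graph. Links are pairwise disjoint, and each edge belongs to at most one link. A path is *admissible* if it uses at most one edge of each link.

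**Lemma 5.** *Given a formula $\varphi$ as above, one can construct in polynomial time a plane graph $H$ with links, and nodes $a,b$ of degree one on the outer face of the whole drawing, such that $H$ has an admissible $a,b$-path if and only if $\varphi$ is satisfiable.*

*Proof.* Call the edges of the embedded incidence graph *wires*. We replace each node by a gadget with two *ports* on its outer boundary.

A *variable gadget* consists of two internally disjoint paths of length three between the ports, the *true side* and the *false side*. The wire of a positive occurrence ends on its own edge of the false side. The wire of a negative occurrence ends on its own edge of the true side. There are at most three wires, so those of equal sign are consecutive around the node and no crossings arise.

A *clause gadget* with ports $x,z$ contains a horizontal path $x,y,z$. The two edges of this path are joined by a link drawn below the path. We add three *literal edges*: edges $xy$ and $yz$ above the path, and an edge $xz$ below the link. All three lie on the outer boundary. Each wire of the clause ends on its own literal edge, and literal edges without a wire are deleted. Every admissible $x,z$-path uses a literal edge. Conversely, every literal edge lies on an admissible $x,z$-path that uses no other literal edge.

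Apply Lemma 4, treating the gadgets as marked nodes and their ports as stubs. Wherever the curve crosses a wire, insert a *relay*: replace a short piece of the curve by two parallel edges, and delete the piece of the wire between them. The remaining pieces of the wires become links. The pieces of the curve between consecutive gadgets and relays become edges. Cut one of these edges to create $a$ and $b$, and choose their common face as the outer face.

An $a,b$-path traverses all gadgets and relays, and it uses exactly one edge of each relay. Consider a wire whose links are, in order,
$$\{e,g_1\},\ \{g_1',g_2\},\ \dots,\ \{g_p',e'\},$$
where $g_i,g_i'$ form its $i$th relay. An admissible path that uses $e$ must use $g_1',\dots,g_p'$, and therefore avoids $e'$. Conversely, if $e$ is unused, choosing all $g_i$ respects these links. If $e'$ is unused, choosing all $g_i'$ does. So the wire forbids exactly the simultaneous use of $e$ and $e'$.

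The sides chosen in the variable gadgets define a truth assignment. By the preceding paragraph, a literal edge is available exactly if its literal is true. The lemma follows. $\square$

*Proof of Theorem 1.* Put $q=\lceil k/2\rceil$ and $r=\lfloor k/2\rfloor$. By Lemma 3, it suffices to construct a barrier of width $q$ that is passable if $\varphi$ is satisfiable and $0$-tight otherwise.

Stack $q$ copies of $H$, each running from left to right, and make all their edges thin. Working on the sphere, temporarily identify their $2q$ ends into one node $\infty$. Give $\infty$ two stubs that separate the left ends from the right ends.

Next, contract each link to a point. If the link joins $e$ and $e'$, this creates a node of degree four at which the two halves of $e$ are consecutive. Give this node two stubs that separate the halves of $e$ from the halves of $e'$.

Apply Lemma 4 to these nodes and $\infty$. Insert a node wherever the curve crosses an edge, and turn the pieces of the curve into thick edges. Split $\infty$ into the $2q$ ends and the two poles.

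Finally, replace each contracted link by a *switch*, which is a thick cycle $c,x,x',c',y',y$. Attach the two pieces of the curve at $c,c'$, the halves of $e$ at $x,x'$, and the halves of $e'$ at $y,y'$. This respects the cyclic order at the replaced node, so the result is a barrier.

The thick edges form a chain of switches connected by paths. A fence therefore contains all thick edges outside the switches, and it chooses one of the two $c,c'$-paths in each switch independently.

Now delete the edges of a fence. Every inserted crossing node is left with its two thin edges. If the fence used $c,x,x',c'$ in a switch, these four nodes are left with degree one. Thus $e$ is cut, while $e'$ remains connected through $yy'$. The other choice is symmetric. Up to subdivisions, pendant paths, and isolated nodes, what remains is $q$ disjoint copies of $H$ with exactly one edge of each link deleted. Every such choice of deleted edges arises from a fence.

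If $H$ has an admissible $a,b$-path, some fence preserves it in all $q$ copies, and the barrier is passable. Otherwise no fence leaves a crossing. $\square$

For $k=2$, give thick edges length 0 and thin edges length 1. The same construction then shows that the edge-disjoint Min-Min problem is NP-hard in undirected planar graphs.

## 4 The Routing Stage in Planar Acyclic Graphs

Acyclic digraphs have directed treewidth zero, so Theorem 3 below solves MkSF on them for every constant $k$. No approximation scheme accompanies this algorithm, unless P = NP.

**Theorem 2.** *Let $k$ be part of the input. For every fixed $\epsilon>0$, it is NP-hard to approximate MkSF with ratio $2/3+\epsilon$ in planar acyclic $\{1,2\}$-networks with $s$ and $t$ on the outer face.*

### 4.1 Preliminaries on Directed Grids

From now on, $\varphi$ is an arbitrary formula with $m$ clauses, each having three distinct literals. We order the literals as $v_1<\neg v_1<v_2<\neg v_2<\cdots$.

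We work in the grid on $\mathbb Z^2$ whose horizontal arcs point right, and whose vertical arcs point up in odd columns and down in even columns. This grid is planar and acyclic.

Fix two rows $y_0<y_1$, and suppose that some rows strictly between them are labeled by literals. The *descent* of a literal $\lambda$ starts in an even column of row $y_1$ and goes down to row $y_0$. It makes two steps to the right in every row labeled $\lambda$.

A *sweep* is the following subgraph of thick arcs. Start in an odd column of row $y_0$, and do the following for each variable $v$ in turn.

1. Go up to row $y_1$ and take one step right. Here two *tracks* begin.
2. The track of $v$ starts with the descent of $v$.
3. The track of $\neg v$ follows row $y_1$ to the first even column beyond that descent, and continues with the descent of $\neg v$.
4. The track of $v$ follows row $y_0$ until the tracks meet. From there, take one step right.

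A path $P$ through the sweep chooses one track per variable. It contains all arcs outside the tracks, and in particular all upward arcs of the sweep. We associate with $P$ the assignment in which a literal is *false* if its track is used. Thus $P$ uses a horizontal arc in a labeled row if and only if the label is false.

A *band of thickness $d$* for a clause consists of $3d$ consecutive rows. The top $d$ rows are labeled with the smallest literal of the clause, the middle $d$ rows with the second, and the bottom $d$ rows with the largest. For a row $y$ of the band, let $\beta(y)$ be the column in which the track of its label enters it. The *left part* of the band is
$$L=\{(x,y): y\text{ is a row of the band and }x\le\beta(y)\}.$$

Unused tracks let other paths move downwards. The order of the labels makes such moves useless inside a band.

**Lemma 6.** *Suppose that the assignment of $P$ falsifies the clause of a band. Then every horizontal arc leaving $L$ belongs to $P$, and every downward arc leaving $L$ also leaves the band.*

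*Proof.* All three literals are false. So in each row $y$ of the band, $P$ contains the arc from $(\beta(y),y)$ to $(\beta(y)+1,y)$. A descent moves only down and right, and descents of larger literals lie further right. Hence $\beta(y-1)\ge\beta(y)$ whenever both rows lie in the band. This gives the second claim. $\square$

We also need to distribute clauses among bands so that any large set of bands receives all clauses at some point. Standard pairwise independent hashing [4] achieves this. Number the clauses $0,\dots,m-1$.

**Lemma 7.** *Let $q\ge m$ be prime, and consider the $q^2$ functions*
$$h_{\alpha,\gamma}(j)=((\alpha j+\gamma)\bmod q)\bmod m,\qquad 0\le\alpha,\gamma<q.$$
*For every $T\subseteq\{1,\dots,q\}$ with $|T|>2m^2$, one of them maps $T$ onto the set of all clauses.*

*Proof.* Choose $\alpha$ and $\gamma$ independently and uniformly. The values $h_{\alpha,\gamma}(j)$ are pairwise independent. Each equals a given clause with probability $\pi\ge\lfloor q/m\rfloor/q\ge1/(2m)$. By Chebyshev's inequality, $T$ misses this clause with probability at most $1/(\pi|T|)<1/m$. Take a union bound over the clauses. $\square$

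### 4.2 The Reduction

A path can still evade a falsified clause by dropping into a lower band. We make such moves irreversible and repeat the construction until there is a long stretch without any of them.

**Lemma 8.** *For a prime $q\ge m$, one can construct an acyclic barrier of width $q$, in time polynomial in $q$ and the size of $\varphi$, that is passable if $\varphi$ is satisfiable and $2m^2$-tight otherwise.*

*Proof.* For $j=1,\dots,q$, let *lane $j$* consist of rows $3j-2$, $3j-1$, and $3j$. For a function $h$ from Lemma 7, the *test* for $h$ is the following subgraph of the grid.

- Lane $j$ is labeled as a band of thickness one for clause $h(j)$.
- A sweep runs between rows $0$ and $3q+1$.
- Every row of every lane has all horizontal arcs from an even column to the left of the sweep to an odd column to its right.
- In the first of these two columns, each lane has its two downward arcs. In the last, each lane has its two upward arcs.

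Arcs outside the sweep are thin.

A *round* consists of the $q^2$ tests, placed from left to right. The barrier consists of $q^2$ consecutive rounds. Neighboring tests are joined by one thin arc in the top row of each lane, called a *gate*. We also put gates before the first test and after the last test. Their free ends are the terminals $a_j$ and $b_j$.

Consecutive sweeps are joined by thick paths in row $0$. The first sweep starts at the south pole. From the end of the last sweep, a thick path goes straight up to the north pole in row $3q+1$. As a subgraph of the grid, the barrier is planar and acyclic.

If $\varphi$ is satisfiable, let the fence follow a satisfying assignment in every sweep. The $j$th crossing stays in lane $j$ and uses a row with a true label in each test. So the barrier is passable.

Now let $\varphi$ be unsatisfiable, and let $P$ be a fence. Suppose that more than $2m^2$ arc-disjoint crossings avoid $E(P)$. The connections in row $0$ belong to $P$. So at every boundary of a test, the crossings use distinct gates. Every upward arc outside $P$ stays within one lane. Hence a crossing that leaves a lane never returns to it or to a higher lane.

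At each of the $q^2+1$ boundaries of the rounds, add up the lane numbers of the crossings. These sums lie in $\{1,\dots,q^2\}$ and do not increase. So some round has the same sum at both ends. During this round, every crossing stays in its lane.

Let $T$ be the set of these lanes, so that $|T|>2m^2$. By Lemma 7, some test of the round assigns every clause to a lane in $T$. The assignment of $P$ in this test therefore falsifies the clause of some lane $j\in T$.

The crossing in lane $j$ enters the test in the left part $L$ of its band and leaves the test outside $L$. It stays in the band, so by Lemma 6 it cannot leave $L$ on a horizontal or downward arc. All upward arcs of the test that start in $L$ belong to $P$. This is a contradiction. $\square$

*Proof of Theorem 2.* Assume $\epsilon<1$. Put $N=\lceil2m^2/\epsilon\rceil$ and choose a prime $q$ with $N\le q\le2N$. Apply Lemma 3 to the barrier of Lemma 8, with $r=q$ and $k=2q$. If $\varphi$ is satisfiable, then $\mathrm{OPT}_k\ge3q$. Otherwise
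$$\mathrm{OPT}_k\le2q+4m^2<(2/3+\epsilon)\cdot3q.\qquad\square$$

**Corollary 1.** *Assume P $\ne$ NP. For a minor-closed class $\mathcal C$ of undirected graphs, the following are equivalent.*

*(i) $\mathcal C$ has bounded treewidth.*

*(ii) For every constant $k$, MkSF is polynomially solvable on $\mathcal C$.*

*(iii) For some constant $k\ge2$, MkSF has a PTAS on $\mathcal C$.*

*(iv) With $k$ part of the input, MkSF has a PTAS on $\mathcal C$.*

*(v) With $k$ part of the input, MkSF has a PTAS on acyclic orientations of graphs in $\mathcal C$.*

*Proof.* By [11, Theorem 1], (i) implies the other statements. If (i) fails, then $\mathcal C$ contains all planar graphs [16]. Theorem 1 then excludes (ii)–(iv), and Theorem 2 excludes (v). $\square$

## 5 The Routing Stage and Directed Treewidth

Ordinary treewidth ignores the directions of arcs. For constant $k$, taking them into account gives a larger tractable range, and again an exact boundary.

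**Theorem 3.** *Let $k\ge2$ be constant, and let $\mathcal D$ be a class of digraphs.*

*(i) If $\mathcal D$ has bounded directed treewidth, MkSF is polynomially solvable on $\mathcal D$ for arbitrary capacities.*

*(ii) If $\mathcal D$ is closed under butterfly minors and has unbounded directed treewidth, it is NP-hard to distinguish $\mathrm{OPT}_k\ge k+\lfloor k/2\rfloor$ from $\mathrm{OPT}_k\le k$ in $\{1,2\}$-networks on $\mathcal D$.*

### 5.1 Preliminaries on Directed Treewidth

A *butterfly minor* is obtained by deleting nodes and arcs and by contracting arcs. Each contracted arc must be the only arc leaving its tail or the only arc entering its head. The *cylindrical grid of order $N$* consists of $N$ consecutive rows of the grid of Section 4.1, with columns taken modulo $2N$.

We need only two facts about directed treewidth.

**(A)** If $G$ has directed treewidth at most $w$, then for every $U\subseteq V$ there is a set $Y$ with $|Y|\le w+1$ such that every strong component of $G-Y$ contains at most $|U|/2$ nodes of $U$.

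Otherwise the components containing more than half of $U$ would form a haven of order $w+2$, which forces directed treewidth at least $w+1$ [9].

**(B)** For every $N$, all digraphs of sufficiently large directed treewidth contain the cylindrical grid of order $N$ as a butterfly minor [10].

### 5.2 The Algorithm

We adapt the method of Johnson, Robertson, Seymour, and Thomas [9] for disjoint paths to paths that share capacities. Call $A\subseteq V$ *$c$-limited* if every directed path has at most $c$ maximal subpaths inside $A$. The following decomposition is essentially theirs. We include a proof for the form that we need.

**Lemma 9.** *Let $G$ have directed treewidth at most a constant $w$. One can compute in polynomial time a rooted binary tree with leaf set $V$ such that the set of leaves below each tree node is $(3w+6)$-limited.*

*Proof.* Say that $Z$ *guards* $C$ if the two sets are disjoint and every walk in $G-Z$ with both ends in $C$ stays in $C$. We recursively build a tree for a set $C$ with a guard $Z$ of size at most $2w+3$. Initially $C=V$ and $Z=\emptyset$.

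Choose $v\in C$, put $U=Z\cup\{v\}$, and find a set $Y$ as in (A) by enumeration. The set $X=U\cup Y$ has at most $3w+5$ nodes. Let $C_1,\dots,C_p$ be the strong components of $G[C\setminus X]$ in topological order.

Let $K_j$ be the strong component of $G-Y$ that contains $C_j$, and put $Z_j=Y\cup(U\cap K_j)$. Then $|Z_j|\le(w+1)+(w+2)=2w+3$. A walk in $G-Z_j$ with both ends in $C_j$ stays in $K_j$, and hence avoids $X$. It therefore stays in $C\setminus X$, and thus in $C_j$. So $Z_j$ guards $C_j$, and we can recurse on $C_j$. The calls choose distinct nodes $v$, so there are at most $|V|$ calls.

We assemble $C$ by adding $C_1,\dots,C_p$ in this order, followed by the nodes of $C\cap X$ one at a time. Let $A$ be one of the resulting unions. Consider a subpath with both ends in $A$ and a nonempty interior outside $A$. We claim that its interior meets $X$.

If not, the subpath avoids $Z$, so its interior lies in $C\setminus X$. Then $A=C_1\cup\dots\cup C_j$ for some $j<p$, and the subpath returns from a later component to an earlier one. This contradicts the topological order. Hence a path leaves and re-enters $A$ at most $|X|\le3w+5$ times. $\square$

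*Proof of Theorem 3(i).* By [11, Lemma 1], it suffices to find a routing for a given packing $(f_1,\dots,f_k)$, or to decide that none exists. Put $c=3w+6$ and take the tree from Lemma 9.

A *partial routing* in a set $A$ consists of $k$ lists, each of at most $c$ walks in $G[A]$. Sending $f_i$ units along every walk of the $i$th list must respect the capacities, with arcs counted with multiplicity. The *state* of a partial routing records the first and last node of each walk in each list. There are $|V|^{O(ck)}$ states.

Proceeding from the leaves, we store for each tree node a set of states, each with one partial routing that realizes it. At a leaf $v$, we store all states in which each list is empty or consists of the trivial walk at $v$.

At a tree node whose children have leaf sets $A$ and $A'$, consider every pair of stored states. For all $i$ simultaneously, try all ways of concatenating the walks of the two $i$th lists into a list of at most $c$ walks, using arcs between $A$ and $A'$. Store the result if these connecting arcs are not overloaded. At most $2ck$ connecting arcs are chosen, so there are polynomially many possibilities. The connecting arcs lie in neither $G[A]$ nor $G[A']$, so every stored result is a partial routing.

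Suppose that $P_1,\dots,P_k$ is a feasible routing. For each leaf set $A$ in the tree, the maximal subpaths inside $A$ form a partial routing, because $A$ is $c$-limited. By induction, its state is stored. Thus the root stores the state in which each list consists of one $s,t$-walk. Conversely, any partial routing with this state can be shortened to a feasible routing. $\square$

### 5.3 The Reduction

On a cylinder, the same paths can wind around and visit all clause bands in turn. This is why a constant number of paths suffices.

*Proof of Theorem 3(ii).* Put $q=\lceil k/2\rceil$ and $r=\lfloor k/2\rfloor$. By (B), it suffices to build our network as a butterfly minor of a sufficiently large cylindrical grid.

From bottom to top, we use a *source row*, groups of rows
$$R_0,\ K_1,\ R_1,\ K_2,\ \dots,\ K_{rm},\ R_{rm},$$
and a *sink row*. Each $R_h$ consists of $q$ unlabeled rows. For each $i=1,\dots,r$, the groups $K_{(i-1)m+1},\dots,K_{im}$ are bands of thickness $q$ for the $m$ clauses. From left to right, we reserve $q$ odd *entry columns*, then $r$ disjoint intervals of columns, and then $q$ odd *exit columns*.

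The $i$th interval contains a thick *chain*. The chain goes straight up from the source row to the lowest row of $R_{(i-1)m}$. It continues with a sweep between that row and the lowest row of $R_{im}$. It then goes straight up to the sink row.

We add the following arcs. They are thin unless they belong to a chain.

- In each row of each $K_h$, add the horizontal arcs from the first entry column to the last exit column.
- In each row of each $R_h$ with $0<h<rm$, add the horizontal arcs from the first exit column, around the back of the cylinder, to the last entry column.
- In each entry column and for each $h\ge1$, add the upward arcs from the bottom of $R_{h-1}$ to the top of $K_h$. Also add the arc from the source row to $R_0$.
- In each exit column and for each $h\ge1$, add the upward arcs from the bottom of $K_h$ to the top of $R_h$. Also add the arc from $R_{rm}$ to the sink row.

Finally, contract a spanning path of the source row to $s$, and a spanning path of the sink row to $t$. No other arc of the construction enters the source row or leaves the sink row, so these are butterfly contractions. The network has polynomial size.

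Suppose that $\varphi$ is satisfiable. Send two units through each chain according to a satisfying assignment, and choose a true literal in each clause. For $j=1,\dots,q$, send one unit up the $j$th entry column to the $j$th row of $K_1$ labeled with the chosen literal. Continue along this row, up the $j$th exit column, and along the $j$th row of $R_1$ back to the $j$th entry column. Repeat for $K_2,\dots,K_{rm}$, finishing at $t$ through the $j$th exit column. All $k$ paths are arc-disjoint, so $\mathrm{OPT}_k\ge q+2r=k+r$.

Now suppose that $\varphi$ is unsatisfiable. A thick $s,t$-path $P$ runs through one chain. Its assignment falsifies the clause of some band $K_h$ covered by the sweep of that chain. Let $S$ consist of all nodes below $K_h$ together with the left part of $K_h$. Then $s\in S$ and $t\notin S$.

By Lemma 6, no downward arc leaves $S$, and all horizontal arcs leaving $S$ belong to $P$. It remains to check the upward arcs.

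- None leaves $S$ in an entry column, since these columns have no arc from $K_h$ to $R_h$.
- None leaves $S$ in an exit column, since these columns have no arc from $R_{h-1}$ to $K_h$.
- Those in the chain of $P$ all belong to $P$.
- Each other chain passes $K_h$ in a single upward column, and has exactly one arc leaving $S$.

Thus only $r-1$ arcs outside $P$ leave $S$. Lemma 2 with $\tau=0$ gives $\mathrm{OPT}_k\le k$. $\square$
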